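# BOUNDS ON THE NUMBER OF PIVOT SEARCHES NEEDED TO FIND A PIVOTED BLOCK

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Cyclic pivoting finds an $f$-pivoted block of order $k$, and with it a rank-revealing QR factorization, by repeatedly searching for a column of largest norm. We ask how many searches are needed when the matrix $A$ is accessible only through them. A search returns a column $a$ of $A$ that maximizes $\|Ba\|_2$, where the algorithm may choose any matrix $B$. We show that there is an absolute constant $f_0<1$ such that, for every fixed $f\in[f_0,1)$, the worst-case number is $\Theta(k^2)$, with or without randomization. For small $f$ far fewer are needed. We give a deterministic algorithm that uses $O(k\log k+k^2e^{-c/f})$ searches for $f\le 1/2$, where $c>0$ is an absolute constant. This is $O(k\log k)$ when $f\le c/\log k$.

*AMS subject classification:* 65F25, 15A23, 15A15, 68Q17.

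*Key words:* Rank-revealing QR factorization, cyclic pivoting, barycentric spanner, oracle complexity.

## 1 Introduction.

Pan and Tang [12] introduced pivoted blocks as a way to bound singular values without computing singular vectors. Let $A\in\mathbb R^{m\times n}$ have rank at least $k$, $2\le k<n$, and let

$$A\Pi=Q\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix},\qquad R_{11}\in\mathbb R^{k\times k}.$$

For $0<f\le1$, the block $R_{11}$ is *$f$-pivoted* if each of its columns, when moved to position $k$, comes within a factor $f$ of the Golub pivot [7] for that position. In that case [12, Theorem 3.1],

$$\sigma_{\min}(R_{11})\ge\frac{f\,\sigma_k(A)}{\sqrt{k(n-k+1)}},\qquad \sigma_{\max}(R_{22})\le\frac{\sqrt{(k+1)(n-k)}}{f}\,\sigma_{k+1}(A).\tag{1.1}$$

(The assumption $m\ge n$ of [12] can be met by appending zero rows.) The same condition underlies the algorithms of Gu and Eisenstat [8]; see [5] for a recent account.

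What sets the cyclic pivoting of [12] apart is that it forms no inverse. It repeats a single operation, the search for a Golub pivot, and may spend $k$ searches to find one exchange. In this paper we ask how many searches are really necessary. This is the natural cost when the columns are too numerous to store but can be optimized over. We allow a search to maximize $\|Ba\|_2$ over the columns $a$ of $A$ for any $B$; cyclic pivoting uses only orthogonal projectors $B$.

Counting exchanges by the growth of $|\det R_{11}|$ shows that cyclic pivoting makes $O(k+k^2\log k/\log(1/f))$ searches. For $m=k$, an $f$-pivoted block is a $(1/f)$-approximate barycentric spanner of the set of columns. Awerbuch and Kleinberg [2] obtained the same bound for spanners by essentially the same algorithm, and it is still the bound quoted in recent work [13]. Also for $m=k$, Osinsky and Kozyrev [11] removed the factor $\log k$ from the number of exchanges by a better initialization. The resulting number of searches is still quadratic in $k$, up to a logarithm, even when $1/f$ is a power of $k$. We know of no earlier superlinear lower bound.

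We prove the following.

1. For an absolute constant $f_0<1$ and all $f\ge f_0$, every algorithm that sees $A$ only through searches needs $\Omega(k^2)$ of them in the worst case, even if it is randomized (Theorem 5.3). For fixed $f\in[f_0,1)$, cyclic pivoting is therefore optimal up to a factor $\log k$. So is the algorithm of [2] on finite sets.

2. For every $0<f<1$, a deterministic algorithm needs only $O(k\log k+k^2e^{-c/f}/(1-f))$ searches (Theorem 4.1). This matches the lower bound for fixed $f\in[f_0,1)$. It also shows that $O(k\log k)$ searches suffice if one gives up a factor $O(\log k)$ in (1.1).

3. For $m=k$, an expected $O(k\log^2k)$ searches of the rank-one kind used in [2] suffice for $1/f=O(\log k\sqrt{\log n})$ (Theorem 4.2).

Section 2 defines the model and collects known facts. Section 3 shows how one search can bound the gain from all exchanges at once. Section 4 turns this into algorithms. Section 5 constructs the matrices for the lower bound, and Section 6 describes what remains open.

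## 2 Pivot searches.

Let $a_1,\dots,a_n$ be the columns of $A$. Logarithms are natural.

DEFINITION 2.1. *A pivot search takes a matrix $B$ with $m$ columns. It returns the first index $j$ that maximizes $\|Ba_j\|_2$, together with $a_j$. The search is linear if $B$ has one row.*

An algorithm knows $m$, $n$, $k$ and $f$, sees $A$ only through searches, and must output the $k$ column vectors of an $f$-pivoted block. Arithmetic is exact and is not counted.

We identify a block with the list $S=(s_1,\dots,s_k)$ of its column indices, and put

$$V(S)=\det(A_S^TA_S),\qquad V^*=\max_S V(S).$$

Write $S-I+J$ for the list obtained by replacing the columns in positions $I$ by the columns $J$. Since volume is base times height, $S$ is $f$-pivoted exactly when $V(S)>0$ and

$$V(S-i+j)\le f^{-2}V(S)\qquad\text{for all } i,j.\tag{2.1}$$

One search tests (2.1) for one $i$ and all $j$. Hence cyclic pivoting, started from a given block, uses at most $k(N+1)$ searches if it makes $N$ exchanges. Each exchange multiplies $V$ by more than $f^{-2}$.

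Let $E_k(Z)$ be the sum of the principal $k\times k$ minors of $Z$. By the Cauchy–Binet formula,

$$E(w):=E_k\Big(\sum_j w_ja_ja_j^T\Big)=\sum_{|K|=k}V(K)\prod_{j\in K}w_j .$$

For positive semidefinite $Z$ of rank at least $k$, let $G(Z)$ be the gradient of $\log E_k$ at $Z$. Then

$$E_k(Z+aa^T)=\big(1+a^TG(Z)a\big)E_k(Z).\tag{2.2}$$

Adding a column cannot decrease $E_k$, so $G(Z)$ is positive semidefinite. One search with $B^TB=G(Z)$ therefore maximizes (2.2) over the columns.

The first lemma is known, and we only quote it. Part (a) holds because volume sampling is strongly Rayleigh [3]; see also [1]. Part (b) is from [4].

LEMMA 2.1. *For every real matrix of rank at least $k$:*

*(a) $\partial_i\partial_j\log E(w)\le0$ for all $i,j$ and all $w\ge0$ with $E(w)>0$.*

*(b) The block $S$ chosen by $k$ steps of Golub pivoting satisfies $V^*\le (k!)^2V(S)$.*

LEMMA 2.2. *A block with $V(S)\ge e^{-3k}V^*$ can be found with $O(k\log k)$ searches.*

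PROOF. We keep a list of $2k$ columns, initially the Golub block taken twice. Let $Z$ be the sum of $aa^T$ over the list. By averaging, from any list of $N>k$ columns one can be deleted so that $E_k$ keeps at least the fraction $(N-k)/N$ of its value.

While some column multiplies $E_k(Z)$ by at least 4, add it, and then delete one column in this way. Each round costs one search and at least doubles $E_k(Z)$. Since $E_k(Z)\le4^kV^*$, Lemma 2.1(b) limits the number of rounds to $O(k\log k)$.

By Lemma 2.1(a), the factor gained from a column does not grow when other columns are added. Adding the $k$ columns of an optimal block to the final list therefore shows that $V^*\le4^kE_k(Z)$. Finally, $k$ deletions from the final list leave a block with $V(S)\ge E_k(Z)/\binom{2k}{k}\ge16^{-k}V^*$. $\square$

For $m=k$ this is essentially the initialization of [11]. A polynomial-time approximation of $V^*$ within $e^{O(k)}$ is due to Nikolov [10].

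## 3 Weight ladders.

Fix a block $S$ with $V(S)>0$. Give each position $i$ a weight $\mu_i\ge0$ and each column $j$ a weight $\lambda_j\ge0$. Write $d=(\mu,\lambda)$, and let $|d|$ be the sum of its entries. All exchanges from $S$ are recorded in the polynomial

$$p_S(d)=\sum_{|I|=|J|}V(S-I+J)\prod_{i\in I}\mu_i\prod_{j\in J}\lambda_j .$$

It is affine in each variable, its coefficients are nonnegative, and $p_S(0)=V(S)$. For $\mu>0$,

$$p_S(d)=\mu_1\cdots\mu_k\,E_k(Z(d)),\qquad Z(d)=\sum_i\mu_i^{-1}a_{s_i}a_{s_i}^T+\sum_j\lambda_ja_ja_j^T.\tag{3.1}$$

Put $\psi=\log p_S$. Then $\nabla\psi\ge0$, and

$$\partial_{\lambda_j}\psi(d)=a_j^TG(Z(d))\,a_j.\tag{3.2}$$

The pure second derivatives of $\psi$ are nonpositive, because $p_S$ is affine in each variable. The signs of the mixed ones follow from (3.1) and Lemma 2.1(a), applied to $[A_S\ A]$. Thus, entry by entry,

$$\begin{aligned}&\nabla_\mu\psi\ \text{ is nonincreasing in }\mu\text{ and nondecreasing in }\lambda,\\ &\nabla_\lambda\psi\ \text{ is nondecreasing in }\mu\text{ and nonincreasing in }\lambda.\end{aligned}\tag{3.3}$$

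Also $\psi(t\mu,\lambda/t)=\psi(\mu,\lambda)$ for $t>0$. Differentiating this identity at $t=2$ and $t=1/2$ and using (3.3), we get

$$\nabla\psi(d')\le2\nabla\psi(d)\qquad\text{whenever } d/2\le d'\le2d.\tag{3.4}$$

For $u\ge0$, let $D_u(d)=\psi(d+u)-\psi(d)\ge0$.

LEMMA 3.1. *If $d/2\le d'\le2d$, then $D_u(d')\le D_u(d)+2\,u^T\nabla\psi(d)$.*

PROOF. Split $u=v+w$, where $v$ is supported on the $\mu$-coordinates and $w$ on the $\lambda$-coordinates. With $d'=(\mu',\lambda')$, let $d''=(\max(\mu,\mu'),\min(\lambda,\lambda'))$.

In passing from $d$ to $d''$, $\mu$ goes up and $\lambda$ goes down. By (3.3), the quantity

$$D_u(d)-D_w(d)=\int_0^1v^T\nabla\psi(d+w+tv)\,dt$$

does not increase. Hence, by (3.3) and (3.4),

$$D_u(d'')-D_u(d)\le D_w(d'')\le w^T\nabla\psi(d'')\le2\,w^T\nabla\psi(d).$$

In passing from $d''$ to $d'$, $\mu$ goes down and $\lambda$ goes up. For the same reason $D_u-D_v$ does not increase, and

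$$D_u(d')-D_u(d'')\le D_v(d')\le v^T\nabla\psi(d')\le2\,v^T\nabla\psi(d).$$

Adding the two inequalities proves the lemma. $\square$

The loss in Lemma 3.1 is additive, so it stays small over many steps.

DEFINITION 3.1. *A ladder is a sequence of weights $d^l=(\mu^l,\lambda^l)$, $l=0,\dots,L$, such that $\mu^0_i\ge1$ for all $i$, and $d^l/2\le d^{l+1}\le2d^l$ for all $l<L$.*

THEOREM 3.2. *Let $\alpha,\beta\ge1$. Suppose that a ladder satisfies*

$$\sum_{l=0}^L\partial_{\mu_i}\psi(d^l)\le\alpha\quad\text{for all } i,\qquad \sum_{l=0}^L\partial_{\lambda_j}\psi(d^l)\le\beta\quad\text{for all } j.\tag{3.5}$$

*Then, whenever $|I|=|J|=t$,*

$$V(S-I+J)\le(100\,\alpha\beta)^t\,p_S(d^L).$$

PROOF. Let $v$ equal $1/(4\alpha)$ at the positions $I$, let $w$ equal $1/(3\beta)$ at the columns $J$, and let both vanish elsewhere. Put $u=v+w$.

We always have $\partial_{\mu_i}\psi\le1/\mu_i$. Since $\mu^0\ge1$, it follows that

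$$D_u(d^0)\le|v|+D_w(d^0)\le|v|+w^T\nabla\psi(d^0).$$

Applying Lemma 3.1 $L$ times, we obtain

$$D_u(d^L)\le|v|+3\sum_{l=0}^Lu^T\nabla\psi(d^l)\le t\Big(\frac{1+3\alpha}{4\alpha}+1\Big)\le2t.$$

Therefore

$$(12\alpha\beta)^{-t}\,V(S-I+J)\le p_S(u)\le p_S(d^L+u)\le e^{2t}p_S(d^L).$$

As $12e^2<100$, the theorem follows. $\square$

The first condition in (3.5) involves only the columns that belong to $S$ or carry weight. By (3.2), the second is tested for all $n$ columns by a single search with

$$B^TB=\sum_{l=0}^LG(Z(d^l)).\tag{3.6}$$

The closest earlier result, which suggested this construction, is due to Matoušek, Nikolov and Talwar [9, Theorem 3.1]. They show that the $\gamma_2$ norm of a matrix of rank $k$ is at most $O(\log k)$ times its determinant lower bound. For $m=k$ it follows that one search can certify (2.1), with $1/f=O(\log k)$, for a block of *maximum* volume. Both that block and the matrix $B$ depend on all of $A$, however. A ladder can be built one column at a time and repaired cheaply after an exchange.

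## 4 Algorithms.

In the first algorithm, to *raise* a coordinate at level $l$ means to add $2^{-|r-l|}/24$ to that coordinate of $d^r$, for every $r$. We write $T_l=\sum_{r>l}|d^r|$.

ALGORITHM 1. **Ladder Pivoting.** Let $L\ge0$, and let $S_0$ be a block with $V(S_0)\ge e^{-\Gamma}V^*$. Put

$$H=8(L+1)\Gamma+8k,\qquad \rho=\tfrac12+(2/3)^{L+1}H.$$

With at most $2H+1$ searches, the algorithm finds a block $S$ such that every block $S'$ differing from it in $t$ columns satisfies

$$V(S')\le e^{\rho}\,\big(480(L+1)\big)^{2t}\,V(S).\tag{4.1}$$

**Step 0.** Initialization: set $S:=S_0$, and $\mu^l_i:=2^{-l}$, $\lambda^l:=0$ for all $i$ and $l$.

**Step 1.** Iteration: after any change of $S$ or the ladder, start again at Step 1.1.

- **Step 1.1.** If $p_S(d^l)>V(S)\prod_b(1+2d^l_b)$ for some $l$, the product running over all coordinates $b$, find $I,J$ of a common size $t\ge1$ with $V(S-I+J)>4^tV(S)$. At every level and for each $i\in I$, set $\mu_i:=1$ and add 1 to $\lambda_{s_i}$. Then set $S:=S-I+J$.
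- **Step 1.2.** If $T_l\ge2|d^l|+1/4$ for some $l$, set $d^r:=2^{l-r}d^l$ for all $r>l$.
- **Step 1.3.** If $\partial_{\mu_i}\psi(d^l)\ge48$ for some $i$ and $l$, raise $\mu_i$ at level $l$.
- **Step 1.4.** Make the search (3.6), and let it return $j$. If $\partial_{\lambda_j}\psi(d^l)\ge48$ for some $l$, raise $\lambda_j$ at level $l$. Otherwise exit.

Every step preserves the conditions of Definition 3.1.

The sets in Step 1.1 are found by the method of conditional expectations, as in [6]. In one variable $d_b$, the quotient $(p_0+p_1d_b)/(1+2d_b)$ is a weighted mean of $p_0$ and $p_1/2$. Replace it by whichever is larger at $d^l$, and do this for each nonzero coordinate in turn. The value of $p_S(d^l)/\prod_b(1+2d^l_b)$ never decreases, and it ends as $4^{-t}V(S-I+J)$ for some $I,J$. This exceeds $V(S)$, so $t\ge1$. Each value needed is obtained from (3.1) by deleting some known columns and projecting out others, which takes polynomial time.

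To count the iterations, consider

$$\Psi=7(L+1)\log V(S)+\sum_{l=0}^L\big(\log p_S(d^l)-4|d^l|\big).$$

We claim that every change increases $\Psi$ by at least $1/2$.

A raise at level $l$ multiplies $p_S(d^l)$ by at least $1+48/24=3$ and decreases $p_S$ at no level. It adds at most $1/8$ to the total weight. The gain is at least $\log3-1/2>1/2$.

When Step 1.2 is reached, the test in Step 1.1 has failed, so

$$\log p_S(d^r)\le\log V(S)+2|d^r|\qquad\text{for all } r.\tag{4.2}$$

For $r>l$, the $r$th term of the sum in $\Psi$ is thus at most $\log V(S)-2|d^r|$ before the step. It is at least $\log V(S)-4\cdot2^{l-r}|d^l|$ afterwards. The gain is at least $2T_l-4|d^l|\ge1/2$.

For Step 1.1, fix a level and let $s=\sum_{i\in I}\mu_i$ before the step. Resetting these $\mu_i$ to 1 divides $p_S$ by at most $\prod_{i\in I}\max(1,\mu_i)\le e^s$. The rest of the step only adds $\sum_{j\in J}a_ja_j^T$ to the matrix $Z$ in (3.1). The weight $|d|$ changes by $2t-s$. So each level loses at most $s+4(2t-s)\le8t$, and $\Psi$ gains at least $(L+1)t(7\log4-8)>1$. This proves the claim.

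Initially $\Psi\ge8(L+1)\log V(S_0)-8k$. Since $p_S(d)\le V^*e^{|d|}$, we always have $\Psi\le8(L+1)\log V^*-3T_{-1}$, where $T_{-1}$ is the total weight. Hence there are at most $2H$ changes and $2H+1$ searches, and $T_{-1}\le H/3$ throughout.

When Step 1.4 is reached, we have $T_l<2(T_{l-1}-T_l)+1/4$ for all $l\ge0$. This can be written as $T_l-\frac14<\frac23(T_{l-1}-\frac14)$. Therefore

$$|d^L|=T_{L-1}\le\tfrac14+(2/3)^LH/3=\rho/2.$$

By (4.2), at every search

$$p_S(d^L)\le e^\rho\,V(S).\tag{4.3}$$

On exit, (3.5) holds with $\alpha=\beta=48(L+1)$. Theorem 3.2 and (4.3) now give (4.1).

Inequality (4.1) leaves little for cyclic pivoting to do.

ALGORITHM 2. **Ladder Pivoting followed by Cyclic Pivoting.** Given $0<f<1$, the algorithm finds an $f$-pivoted block.

**Step 0.** Compute a block by Lemma 2.2.

**Step 1.** If $f\le1/1000$, improve it by Algorithm 1, with $\Gamma=3k$ and

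$$L=\min\big(\lfloor1/(1000f)\rfloor-1,\ \lceil3\log k\rceil\big).$$

**Step 2.** Run cyclic pivoting with threshold $f$ from the current block.

THEOREM 4.1. *For every $A\in\mathbb R^{m\times n}$ of rank at least $k$ and every $0<f<1$, Algorithm 2 finds an $f$-pivoted block with*

$$O\Big(k\log k+\frac{k^2e^{-c/f}}{1-f}\Big)$$

*searches, where $c=1/3000$. The arithmetic between consecutive searches is polynomial in $m$ and $k$.*

PROOF. We have $H\le32(L+1)k$, so Steps 0 and 1 use $O(k\log k)$ searches. They also make only $O(k\log k)$ changes, involving $O(k\log k)$ columns, which gives the statement on arithmetic. Let Step 2 make $N$ exchanges, and hence at most $k(N+1)$ searches.

If $f>1/1000$, then $f^{-2N}\le e^{3k}$, so $N=O(k/(1-f))$. In this range $e^{-c/f}$ is bounded below by a constant.

If $f\le1/1000$, the final block differs from the output of Step 1 in at most $N$ columns. By (4.1),

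$$f^{-2N}\le e^\rho\big(480(L+1)\big)^{2N}.$$

Since $1/f\ge1000(L+1)$, this gives $4^N\le e^\rho$. Finally, $\log(3/2)>1/3$, so

$$N\le\rho=O(1+ke^{-L/3})=O(1+ke^{-c/f}).\qquad\square$$

With randomization, linear searches are enough when $m=k$.

THEOREM 4.2. *Let $A\in\mathbb R^{k\times n}$ have rank $k$. An $f$-pivoted block with $1/f=O(\log k\sqrt{\log n})$ can be found with an expected number $O(k\log^2k)$ of linear searches.*

PROOF. We start as in [2]. For $i=1,\dots,k$, take $y_i\ne0$ orthogonal to the columns already chosen, and choose a column maximizing $|y_i^Ta_j|$. Scale $y_i$ so that this maximum is 1, and let $Y$ have rows $y_i^T$. Then $YA_{S_0}$ is triangular with determinant $\pm1$, and all entries of $YA$ lie in $[-1,1]$. By Hadamard's inequality we may take $\Gamma=k\log k$. Choose $L=O(\log k)$ with $\rho\le1$. Then $H=O(k\log^2k)$.

Run Algorithm 1, but in Step 1.4 search with the row $g^TB$, where $g$ is a fresh standard Gaussian vector. If no raise results, repeat Step 1.4 instead of exiting.

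Put $s^2=2\log(20n)$, and call a search *early* if $\max_j\|Ba_j\|_2^2>4s^2\cdot48(L+1)$. With probability at least $0.9$, we have $|g^TBa_j|\le s\|Ba_j\|_2$ for all $j$. With probability at least $0.6$, we have $|g^TBa_j|\ge\|Ba_j\|_2/2$ for the $j$ that maximizes $\|Ba_j\|_2$. If both events occur in an early search, the returned column has $\|Ba_j\|_2^2>48(L+1)$ and causes a raise. There are at most $2H$ raises, so the expected number of early searches is at most $4H$.

Stop at a search chosen uniformly among the first $\lceil8H\rceil$. With probability at least $1/2$ it is not early. In that case Theorem 3.2 and (4.3) give (2.1) with $1/f=960\sqrt e\,s(L+1)$. Test this with $k$ linear searches, using the rows of $A_S^{-1}$, and start over if the test fails. $\square$

## 5 Worst-case examples.

We now show that quadratically many searches are unavoidable when $f$ is near 1. In this section $\delta>0$ is a sufficiently small absolute constant. The integer $M$ depends only on $\delta$ and is fixed in the proof of Lemma 5.1. In that proof and the next, constants in $O(\cdot)$ are independent of $\delta$, $M$ and $k$.

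EXAMPLE 5.1. Let $m=k=2h$, with $h\ge M$, and let $\pi$ be a permutation of $\{1,\dots,h\}$. Denote the standard basis vectors of $\mathbb R^k$, called *axes*, by $e_1,\dots,e_h,g_1,\dots,g_h$. Put

$$q=\delta^2\sum_je_j+\delta^6\sum_tg_t .$$

The columns of $A_\pi$ are the vectors $x=(v_x+r_x)/(1+\kappa_x)$ of Table 5.1, for all choices of indices and signs. They are listed in a fixed order, with the hidden ones last. We call $v_x$ the axis of $x$.

Table 5.1: The columns of $A_\pi$.

| type | $v_x$ | $r_x$ | $\kappa_x$ |
|---|---|---|---|
| plain | any axis | $0$ | $0$ |
| dense | $g_t$ | $\pm q$ | $\delta^6/2$ |
| link | $g_t$ | $\pm\delta e_j$ | $\delta^5/2$ |
| narrow decoy | $e_j$ | $\pm\delta e_l$, where $l<j$ | $\delta^2/4$ |
| wide decoy | $e_j$ | $(\delta/M)\sum_{t\in T}\pm g_t$, where $T$ has $M$ elements | $\delta^3/16$ |
| hidden | $e_j$ | $\pm\delta^4g_{\pi(j)}$ | $\delta^6/4$ |

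Only the hidden columns depend on $\pi$. The number of columns is polynomial in $k$.

The idea is as follows. A dense column improves a block as long as few dense columns are present. It makes one hidden column an improvement, without showing which. That hidden column makes a link better than the dense column, which leaves and makes room for the next. The decoys never belong to a pivoted block, but a search that tries to test many pairs $(j,t)$ at once finds a decoy larger than every hidden column.

LEMMA 5.1. *Let $f_0=1/(1+\delta^7)$. Every $f_0$-pivoted block of $A_\pi$ contains, for each $j$, a hidden column with axis $e_j$.*

PROOF. Let $X$ be the $k\times k$ matrix of the chosen columns. For a chosen $x$, let $y_x$ be the corresponding row of $X^{-1}$, viewed as a linear functional. By (2.1) and Cramer's rule, $|y_x(a)|\le1+\delta^7$ for every column $a$, and in particular for every axis. For chosen $x\ne x'$,

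$$y_x(v_x)=1+\kappa_x-y_x(r_x),\qquad y_x(v_{x'})=-y_x(r_{x'}).\tag{5.1}$$

Let $a$ be any column with the same axis as $x$. Both signs of $r_a$ occur, so $y_x(v_x)+|y_x(r_a)|\le(1+\delta^7)(1+\kappa_a)$. Hence

$$|y_x(r_a)|-\kappa_a\le y_x(r_x)-\kappa_x+2\delta^7.\tag{5.2}$$

Taking $a$ plain shows that every chosen $x$ satisfies

$$y_x(r_x)\ge0.9\,\kappa_x.\tag{5.3}$$

(For plain $x$ both sides vanish.) We say that a chosen link, narrow decoy or hidden column $x$ *points to* the axis parallel to $r_x$, and we draw an arrow from $v_x$ to that axis.

*(i) Two chosen columns with the same axis are both dense.* Suppose that $x\ne x'$ have axis $v$ and that $x$ is not dense. Then $\|r_x\|_1\le\delta$, so $y_x(v)\ge1-2\delta$. By (5.1), $y_x$ takes the value $2y_x(v)/(1+\kappa_{x'})>1+\delta^7$ on the column $(v-r_{x'})/(1+\kappa_{x'})$. This is impossible.

If two dense columns $x_+,x_-$ do share an axis, call the block *degenerate*. Then $q$ is a multiple of $x_+-x_-$, so $y_x(q)=0$ for every other chosen $x$. By (5.3), no further dense column is chosen. Hence exactly one axis $v^*$ is the axis of no chosen column. When an axis belongs to exactly one chosen column, we call that column its *owner*.

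*(ii) There is a number $\Delta$, depending only on $\delta$, such that at most $\Delta$ dense columns are chosen and at most $\Delta$ arrows enter any axis.* Put $w_x=y_x(q)$. Since $2q/(1+\delta^6/2)$ is a difference of two columns, $|w_x|\le2$. Let $\hat x=v_x/(1+\kappa_x)$ if $x$ is dense, and $\hat x=x$ otherwise. The expansion $q=\sum_xw_xx$ becomes

$$\sum_xw_x\hat x=(1-\varphi)\,q,\qquad \varphi=\sum_{x\text{ dense}}\frac{y_x(r_x)}{1+\kappa_x}.\tag{5.4}$$

Since $\|\hat x\|_1\le2$ and $\|q\|_1\ge\delta^2k/2$, we get $|1-\varphi|\le8\delta^{-2}$. By (5.3), each term of $\varphi$ is at least $0.4\delta^6$. This bounds the number of dense columns.

At most one arrow enters an axis $g_t$. For $v=e_j$, use the identity

$$1=\sum_x(v^Tx)\,y_x(v),\tag{5.5}$$

which holds for every axis $v$. The owner, if there is one, and each dense column contribute at least $-2$. Each column pointing to $e_j$ contributes $y_x(r_x)/(1+\kappa_x)\ge0.4\delta^5$. There are no other terms, so the number of arrows is bounded as well.

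*(iii) No wide decoy is chosen.* Put $\Delta'=(\Delta+2)(1+\Delta+\Delta^2)$, and fix $M=\lceil\delta^{-3}\Delta'\rceil$. Let $\omega$ be the maximum of $M^{-1}\sum_{t\in T}|y_x(g_t)|$ over chosen $x$ and sets $T$ of $M$ elements.

Fix a chosen $x$. Call an axis *special* if it is $v_x$, or $v^*$, or the axis of a chosen dense column. If $v$ is not special, then (5.1) shows that $|y_x(v)|$ is

- zero, if the owner of $v$ is plain;
- at most $\delta\omega$, if the owner is a wide decoy;
- at most $\delta|y_x(v')|$, if the owner points to $v'$.

Hence $|y_x(v)|\le\delta\omega+2\delta^3$, unless a path of at most two arrows leads from $v$ to a special axis. By (ii), there are at most $\Delta'$ such exceptions. Thus $\omega\le\delta\omega+2\delta^3+2\Delta'/M$, and so $\omega\le5\delta^3$. A chosen wide decoy would have $y_x(r_x)\le\delta\omega\le5\delta^4$, contrary to (5.3).

*(iv) The block is not degenerate.* Suppose that it is. In (5.5) with $v=v^*$, the dense and hidden columns contribute only $O(\delta^2)$. So $v^*$ is one of the $e_j$, and some arrow enters it. The axes from which arrows lead to $v^*$ form a tree with root $v^*$. Let $v\ne v^*$ be a leaf, and let $x$ be its owner.

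Put $y=(y_{x_+}-y_{x_-})/(1+\delta^6/2)$, where $r_{x_\pm}=\pm q$. This functional is at most 3 in magnitude on every axis, and it vanishes on the chosen columns other than $x_\pm$. Only $x$, $x_+$ and $x_-$ have a nonzero $v$-component, so

$$v^T=\frac{y_x}{1+\kappa_x}+(v^Tq)\,y .$$

Since $v^Tr_x=0$, we get $y_x(r_x)\le2(v^Tq)\,|y(r_x)|$. This is $O(\delta^3)$ if $x$ is a narrow decoy, and $O(\delta^7)$ if $x$ is a link. If $x$ is hidden, it points to an axis $g_t$ of the tree. That axis is not the root, so its owner is a link and $|y(g_t)|\le3\delta$. Then $y_x(r_x)=O(\delta^7)$. All three cases contradict (5.3).

From now on, every axis has an owner.

*(v) No narrow decoy is chosen.* Let $x$ be one, with axis $e_j$. The owner of each $e_l$ is plain, hidden, or a narrow decoy. By (5.1) and induction on $l$, we have $|y_x(e_l)|\le2\delta^4$ for all $l<j$. Thus $y_x(r_x)\le2\delta^5$, contrary to (5.3).

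*(vi) If a chosen link $x$ with axis $g_t$ points to $e_j$, then $\pi(j)=t$ and the owner of $e_j$ is hidden.* The $g_t$-component of (5.4), together with $|1-\varphi|\le8\delta^{-2}$, gives $w_x=O(\delta^4)$. By (5.1), $y_x(g_{t'})=O(\delta)$ for all $t'\ne t$. If the conclusion failed, (5.1) would give $y_x(e_j)=O(\delta^5)$. Then $y_x(r_x)=O(\delta^6)$, contrary to (5.3).

*(vii) No $e_j$ has a plain owner.* Suppose that $e_j$ has a plain owner $z$, and let $x$ own $g_{\pi(j)}$. By (vi), $x$ is plain or dense, and no arrow enters either axis. So (5.4) gives

$$w_z=(1-\varphi)\delta^2,\qquad w_x=(1+\kappa_x)(1-\varphi)\delta^6 .$$

If $x$ is dense, (5.3) gives $|1-\varphi|\ge0.4$. By (5.1), $|y_z(g_{\pi(j)})|=|w_z|\ge0.4\delta^2$. Now (5.2), for $z$ and a hidden column $a$, gives $0.15\delta^6\le2\delta^7$, which is false.

So $x$ is plain, and (5.2) with a dense column $a$ gives $|1-\varphi|\le0.6$. In particular $\varphi>0$, so some dense column $x'$ is chosen. Let its axis be $g_{\pi(i)}$. By the preceding paragraph the owner $z'$ of $e_i$ is not plain, so it is hidden. By (vi), no arrow enters $e_i$. Then (5.4) gives first $w_{z'}=O(\delta^2)$, and next $w_{x'}=O(\delta^6)$. By (5.1),

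$$y_{x'}(g_{\pi(i)})\ge0.9,\qquad |y_{x'}(e_i)|\ge0.9\,\delta^4 .$$

Now (5.2), for $x'$ and the link $a$ with $r_a=\delta e_i$, gives $0.4\delta^5\le O(\delta^6)$, which is false.

By (iii), (v) and (vii), every $e_j$ has a hidden owner. $\square$

Thus any $f_0$-pivoted block determines $\pi$. The next lemma shows that one search says little about $\pi$. Given $B$, let $\eta$ be the maximum of $\|Ba\|_2$ over the columns that are not hidden. Say that $B$ *exposes* the pair $(j,t)$ if

$$\|B(e_j\pm\delta^4g_t)\|_2>(1+\delta^6/4)\,\eta\tag{5.6}$$

for at least one sign. This condition does not depend on $\pi$.

LEMMA 5.2. *Every matrix $B$ exposes fewer than $M$ pairs.*

PROOF. Assume that some pair is exposed, and scale $B$ so that the maximum of $\|Bv\|_2$ over the axes is 1. Then $\eta\ge1$. By (5.6), $\eta\le1+\delta^4$, and $\|Be_j\|_2\ge1-\delta^4$ for every exposed pair $(j,t)$.

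Suppose that two exposed pairs have first indices $l<j$. One of the two narrow decoys $a$ formed from $e_j$ and $e_l$ satisfies

$$\|Ba\|_2^2\ge\frac{(1-\delta^4)^2(1+\delta^2)}{(1+\delta^2/4)^2}=1+\frac{\delta^2}2-O(\delta^4)>\eta^2,$$

which is impossible. So all exposed pairs have the same $j$.

Squaring (5.6) gives $|(Be_j)^TBg_t|\ge\delta^2/4-\delta^4/2\ge\delta^2/8$. If this held for $M$ values of $t$, the wide decoy $a$ with these indices and matching signs would satisfy

$$\|Ba\|_2\ge(Be_j)^TBa\ge\frac{(1-\delta^4)^2+\delta^3/8}{1+\delta^3/16}=1+\frac{\delta^3}{16}-O(\delta^4)>\eta .$$

This is again impossible. $\square$

THEOREM 5.3. *There are absolute constants $f_0<1$ and $c_0>0$ with the following property. Let $k$ be sufficiently large, and let $f_0\le f\le1$. Suppose that an algorithm, possibly randomized, sees its input only through at most $N$ pivot searches. Suppose also that, for every $k\times n$ matrix of rank $k$, it outputs an $f$-pivoted block with probability at least $1/2$. Then $N\ge c_0k^2$. This holds even for a value of $n$ that is polynomial in $k$.*

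PROOF. Let $k=2h$, and run the algorithm on the matrices $A_\pi$. By averaging, its random choices can be fixed so that it succeeds for at least $h!/2$ permutations.

A hidden column is returned only if its pair is exposed. The outcome of a search is therefore determined by $B$ and by the answers to the questions "is $\pi(j)=t$?" for the exposed pairs. By Lemma 5.2, the whole run can be simulated with at most $N'=\max(MN,h)$ such questions, none of them repeated. At most $h$ answers are positive. So the number of possible outputs is at most

$$\sum_{i\le h}\binom{N'}{i}\le\Big(\frac{eN'}{h}\Big)^h .$$

By Lemma 5.1, each output is correct for at most one $\pi$. Since $h!/2\ge(h/e)^h$, we obtain $N'\ge h^2/e^2$. For $h\ge8$ this means $N\ge k^2/(4e^2M)$.

For odd $k$, use $\operatorname{diag}(1,A_\pi)$. Every nonsingular block contains the new column, and that column cannot cause an unexposed hidden column to be returned. The same argument applies. $\square$

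Together with Theorem 4.1, this shows that the worst-case number of searches is $\Theta(k^2)$ for each fixed $f\in[f_0,1)$.

## 6 Concluding remarks.

In [12] the factor $f$ trades the quality of the bounds (1.1) against the number of exchanges. Our results show that it also changes the order of the number of searches that the best algorithm needs. That number is quadratic in $k$ for fixed $f$ near 1, and nearly linear for $f\le c/\log k$.

The results are asymptotic, and we have not optimized the constants. In particular, $f_0$ is much closer to 1 than the value $0.99$ used in the experiments of [12]. We also count searches rather than arithmetic, and we claim no saving over the updating formulas of [8] when $A$ is stored as a dense array.

Two questions remain open. We do not know whether $\Omega(k^2)$ searches are needed for every fixed $f$, or whether the factor $e^{-c/f}$ in Theorem 4.1 can be improved. Nor do we know whether a nearly linear number can be reached using only ordinary Golub pivots, for which $B$ projects out a set of columns of $A$.
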